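# ON THE NOISE LEVEL FOR ESTIMATING THE DYNAMIC FUNCTION OF A SYSTEM WITH AVERAGING

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62G05; Secondary 62M05, 62C20.

*Key words and phrases.* Fast and slow components, averaging principle, exact minimax risk, volatility-dependent bandwidth, sampling frequency.

**Abstract.** A slow diffusion modulated by a hidden fast one is close in law to an averaged diffusion, whose noise coefficient is the $L^2$ mean of the original coefficient. We show that a different mean governs estimation of the averaged drift. For a drift with bounded second derivative, the exact asymptotic minimax risk is that of a model whose noise level is the $L^{4/3}$ mean. For smoothness $\beta$ the exponent is $2\beta/(\beta+1)$. The optimal bandwidth oscillates with the volatility. We also identify the sampling frequency below which the $L^2$ mean becomes correct. The slow component need not be ergodic.

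## 1. Introduction

Let a slow component $X$ and a hidden fast component $Y$ be driven by independent Wiener processes $w,W$:

$$dX_t=f(X_t,Y_t)\,dt+g(X_t,Y_t)\,dw_t,\qquad X_0=x_0,\tag{1.1}$$

$$dY_t=\varepsilon^{-1}F(Y_t)\,dt+\varepsilon^{-1/2}G(Y_t)\,dW_t,\qquad Y_0=y_0.\tag{1.2}$$

If $Y$ is ergodic with invariant density $p$, then for small $\varepsilon$ the law of $X$ is close to that of the diffusion with coefficients

$$\bar f(u)=\int f(u,y)p(y)\,dy,\qquad \bar g(u)=\Big(\int g^2(u,y)p(y)\,dy\Big)^{1/2}.$$

Liptser and Spokoiny (2000) estimate the *dynamic function* $\bar f$ at a point $x$ by a locally linear smoother. If $|\partial_u^2f(u,y)|\le L$ near $x$ for all $y$, it has the optimal rate $T^{-2/5}$ in the observation time $T$. Its variance is asymptotically proportional to $\bar g^2(x)$, as though the data came from the averaged equation. To compute this variance, they recover $g^2(X_t,Y_t)$ from the quadratic variation of $X$.

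Thus the data contain something that the averaged equation has lost. We ask whether the averaging principle nevertheless holds for the statistical problem: *is $\bar g(x)$ its noise level?*

It is not. For a drift of Hölder smoothness $\beta$, the noise level is

$$g_*=\Big(\int g(x,y)^{2\beta/(\beta+1)}p(y)\,dy\Big)^{(\beta+1)/(2\beta)}.\tag{1.3}$$

This is exact among all estimators, for every bounded continuous symmetric bowl-shaped loss. Observing $Y$ would bring no further gain. The ratio $\bar g^2(x)/g_*^2$ is the factor saved in observation time. It exceeds one unless $g(x,\cdot)$ is constant, and it can be arbitrarily large. For data sampled with step $\Delta$, the level passes from $g_*$ to $\bar g(x)$ at $\Delta\asymp\varepsilon$; the precise conditions are in Theorem 3.2.

For diffusions with one time scale, sharp constants were obtained by Dalalyan (2005) and Galtchouk and Pergamenshchikov (2015), and equivalence with white noise by Dalalyan and Reiß (2006). For two scales, Kleptsina, Liptser and Serebrovski (1997) prove averaging in total variation when only drifts are contaminated. Papavasiliou, Pavliotis and Stuart (2009), Abdulle et al. (2023) and Saha and Ganguly (2026) fit reduced models to multiscale data. We know of no earlier exact nonparametric risk for (1.1), (1.2).

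Some ingredients are familiar. Weighting by inverse volatility is classical (see Hansen, 1995), but here it would estimate a different average of $f$. Our rescaling follows Donoho and Low (1992). Balancing two bandwidths against unequal variances also occurs in regression discontinuity designs (cf. Armstrong and Kolesár, 2020).

Section 2 constructs the estimator and Section 3 states the main results. Section 4 selects the bandwidths from the data. Section 5 contains the proofs.

## 2. Stratified locally polynomial estimator

We first explain (1.3) informally. Suppose that the fast component has finitely many regimes, with frequencies $p_j$ and volatilities $g_j$. Suppose also that $X$ spends time $n$ per unit length near $x$. Smoothing regime $j$ with bandwidth $h_j$ gives a bias proportional to $\sum p_jh_j^\beta$ and a variance proportional to $n^{-1}\sum p_jg_j^2/h_j$. By Hölder's inequality,

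$$\Big(\sum p_jh_j^\beta\Big)^{1/\beta}\sum p_jg_j^2/h_j\ \ge\ g_*^2,$$

with equality for $h_j\propto g_j^{2/(\beta+1)}$. A common bandwidth gives $\bar g^2$ instead.

We turn to the construction. Fix $\beta\ge1$, let $k$ be the largest integer strictly below $\beta$, and put $m=\lfloor\beta\rfloor$. We observe the path of $X$ (written $\Delta=0$) or the values $X_{i\Delta}$, up to a stopping time $\tau\le T$ of the observations. For $\Delta>0$, $\tau$ is a multiple of $\Delta$ and $\underline t=\Delta\lfloor t/\Delta\rfloor$. For $\Delta=0$, put $\underline t=t$.

The regimes are defined by an observable proxy $V_t$ for $g^2(x,Y_t)$. Let first $\Delta=0$, and put $\gamma^i_t=(\partial_u^ig^2)(X_t,Y_t)$. Since $w$ and $W$ are independent, Itô's formula gives

$$d\langle X\rangle_t=\gamma^0_t\,dt,\qquad d\langle\gamma^i,X\rangle_t=\gamma_t^{i+1}\gamma^0_t\,dt.$$

Hence $\gamma^0,\dots,\gamma^m$ are observable; such iterated covariations were used by Barucci et al. (2003). We set

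$$V_t=\sum_{i=0}^m\gamma^i_t\frac{(x-X_t)^i}{i!}=g^2(x,Y_t)+O(|X_t-x|^{m+1}).\tag{2.1}$$

For $\Delta>0$ we fix an integer $N$ and set

$$V_t=\frac1{N\Delta}\sum_{i=1}^{N}\big(X_{\underline t-(i-1)\Delta}-X_{\underline t-i\Delta}\big)^2,\tag{2.2}$$

with $V_t=0$ for $t<N\Delta$.

Let $\chi_1,\dots,\chi_J$ be a smooth partition of unity on $\mathbb R$ with bounded derivatives. Given bandwidths $h_j$ and a compactly supported function $e$, define

$$I_j(e)=\frac1{nh_j}\int_0^\tau e\Big(\frac{X_{\underline t}-x}{h_j}\Big)\chi_j(V_t)\,dX_t,\qquad \mu_j(e)=\frac1{nh_j}\int_0^\tau e\Big(\frac{X_{\underline t}-x}{h_j}\Big)dt.$$

Let $Q$ be a smooth, symmetric, compactly supported probability density. Define the polynomial $\hat P_j(v)$ of degree at most $k$ by

$$\mu_j(v^iQ\hat P_j)=I_j(v^iQ),\qquad 0\le i\le k,$$

and put $\hat P_j=0$ if this system is singular. The stratified estimator is

$$\hat f=\sum_j\hat P_j(0).\tag{2.3}$$

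For $J=k=1$ and $\Delta=0$, it is the estimator of Liptser and Spokoiny.

To attain the exact minimax risk, we apply a nonlinear rule to finitely many of the statistics

$$Z(e)=\frac1r\sum_j\Big\{I_j(e)-\mu_j(e\hat P_j)+\int e\hat P_j\,dv\Big\},\tag{2.4}$$

where $r$ is the intended accuracy. These statistics stretch all the regimes to a common scale and superpose them.

## 3. Exact accuracy of estimation

The functions $g,F,G$ are fixed, and all limits are taken as $\varepsilon\to0$. We assume the following.

**(A₁)** $F$ and $G$ are Lipschitz, $|G|$ is bounded away from $0$ and $\infty$, and $yF(y)\le-ly^2$ for some $l>0$ and all large $|y|$.

**(A₂)** $0<g_{\min}\le g\le g_{\max}$, and $g$ has bounded continuous derivatives up to order $m+1$.

**(A₃)** The numbers $n,T,\Delta$ depend on $\varepsilon$, with
$$n\to\infty,\quad n=O(T),\quad \log T=O(\log n),\quad (\varepsilon+\Delta)T=O(n^{-2/(2\beta+1)}).$$

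For $\Delta=0$, the last requirement follows from the condition $\varepsilon Th^{-2}\to0$ of Liptser and Spokoiny at the optimal bandwidth $h$.

Write
$$[\phi]=\sup_{v\ne v'}\frac{|\phi^{(k)}(v)-\phi^{(k)}(v')|}{|v-v'|^{\beta-k}}.$$
Fix $L>0$ and $U=[x-u_0,x+u_0]$. Let $\Lambda_t$ be the semimartingale local time of $X$ at $x$. A Lipschitz drift $f$, which may depend on $\varepsilon$, is *admissible* if:

- on $U$, we have $[f(\cdot,y)]\le L$ and $|f(\cdot,y)|\le C(1+|y|)$ for every $y$, with $C$ independent of $\varepsilon$;
- under $f$,
$$\Lambda_\tau/(n\bar g^2(x))\to1\quad\text{in probability.}\tag{3.1}$$

Condition (3.1) says that $n$ is the time spent per unit length near $x$. For the lower bounds we need a reference drift.

**(A₄)** Some admissible $f_0$ is independent of $\varepsilon$ and is a polynomial of degree at most $k$ in $u\in U$.

A *loss* is a bounded continuous even function $\ell$, nondecreasing on $[0,\infty)$, with $\ell(0)=0$. Estimators may be randomized. Our benchmark is the white noise model $d\mathcal Z=\phi(v)\,dv+dB_v$ on $\mathbb R$, with minimax risk

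$$R(\ell)=\inf_\Psi\sup_{[\phi]\le1}E_\phi\,\ell(\Psi(\mathcal Z)-\phi(0)).$$

White noise of level $\sigma/\sqrt n$ with Hölder constant $L$ reduces to this model on the scales

$$h(\sigma)=\Big(\frac{\sigma^2}{L^2n}\Big)^{1/(2\beta+1)},\qquad r(\sigma)=Lh(\sigma)^\beta.$$

Note that $n\,r(\sigma)^2h(\sigma)=\sigma^2$.

Call $\sigma$ *attainable* if, for every loss and every $\eta>0$, some estimator $\tilde f$ satisfies

$$\limsup E_f\,\ell\Big(\frac{\tilde f-\bar f(x)}{r(\sigma)}\Big)\le R(\ell)+\eta\quad\text{for all admissible }f.\tag{3.2}$$

Call $\sigma$ *unimprovable* if, for every loss, every $\eta>0$ and every estimator, some admissible $f$ makes the lower limit of this risk at least $R(\ell)-\eta$. In this second definition the estimator may know $g,F,G$ and observe $Y$ on $[0,\tau]$. Since $f$ may vary with $\varepsilon$, both are minimax statements.

No attainable level is smaller than an unimprovable one. Otherwise $R(\ell)\le R(\ell(a\,\cdot))$ for some $a<1$ and all $\ell$, and iteration would give $R\equiv0$. So at most one number has both properties. We call it the *noise level*.

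**Theorem 3.1.** *Under (A₁)–(A₄), the noise level for continuous observations is $g_*$.*

For sampled data we sometimes need one more condition.

**(S)** Either $\beta$ is not an integer, or $g(u,y)$ does not depend on $u\in U$.

**Theorem 3.2.** *Let (A₁)–(A₄) hold and $\Delta>0$.*

1. *If $\Delta/\varepsilon\to\infty$, the noise level is $\bar g(x)$.*
2. *If $\Delta/\varepsilon\to0$ and (S) holds, the noise level is $g_*$.*
3. *If $\Delta/\varepsilon$ has a finite positive limit, (S) holds and $g(x,\cdot)$ is not constant, then some $\sigma<\bar g(x)$ is attainable.*

*Remark 3.1.* Let $f$ be fixed, with $uf(u,y)\le-cu^2+C(1+y^2)$. Then (3.1) holds with $\tau=T$ and $n=T\pi(x)$, where $\pi$ is the invariant density of the averaged diffusion. Indeed, the second moments of $(X_t,Y_t)$ are bounded. Itô's formula for $\varepsilon\varphi(X)\psi(Y)$ and $\varphi(X)$, with test functions $\varphi,\psi$, shows that every limit of the empirical law of $(X,Y)$ is $\pi\otimes p$. Tanaka's formula then gives

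$$\Lambda_T/T\to-\int\operatorname{sgn}(u-x)\bar f(u)\pi(u)\,du=\bar g^2(x)\pi(x).$$

For a nonergodic example, take $f=0$, $\Delta=0$, $T=n^3$, and stop when $\Lambda_t$ reaches $n\bar g^2(x)$.

*Remark 3.2.* We do not determine the exact risk when $\Delta\asymp\varepsilon$, or for dense sampling without (S). For integer $\beta$, the dependence of $g$ on $u$ can add a bias of the same order as the risk. The Taylor correction (2.1) removes this bias when the whole path is observed. Note also that (A₂) asks more of $g$ than the Lipschitz condition of Liptser and Spokoiny.

### 3.1. The twice differentiable case

For $\beta=2$ our smoothness condition is $|\partial_u^2f|\le L$, and

$$r(g_*)=L^{1/5}n^{-2/5}\Big(\int g(x,y)^{4/3}p(y)\,dy\Big)^{3/5}.$$

The optimal bandwidth is proportional to $g(x,Y_t)^{2/3}$. Tuning each regime separately would give the usual exponent $2/5$. The two differ because the biases of the regimes add up, while their random errors partly cancel.

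For example, let $g$ be close to $10$ for a tenth of the time and close to $1$ otherwise. Then $\bar g^2\approx10.9$ and $g_*^2\approx5.3$, so half the observation time suffices.

The linear estimator (2.3) enjoys the same saving. It equals $rZ(Q)$. By (5.8) below, its error divided by $r$ has asymptotic bias at most $\frac12\int v^2Q$ and asymptotic variance at most $\int Q^2$. Here $r$ may be taken arbitrarily close to $r(g_*)$, whereas a single bandwidth gives these bounds with $r(\bar g(x))$.

## 4. Data-driven choice of the bandwidths

Suppose that $\beta,L,g_{\min},g_{\max}$ are known, together with a pilot bandwidth $b\asymp n^{-1/(2\beta+1)}$. In the ergodic case one can take $b=T^{-1/(2\beta+1)}$.

Choose a grid $g_{\min}^2=z_1<\dots<z_J=g_{\max}^2$, and put $z_0=-\infty$, $z_{J+1}=\infty$. Let $\chi_j$ be supported in $(z_{j-1},z_{j+1})$. With $Q_t=Q((X_{\underline t}-x)/b)$, define

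$$\hat n=\frac1b\int_0^\tau Q_t\,dt,\qquad \hat p_j=\frac1{\hat nb}\int_0^\tau Q_t\chi_j(V_t)\,dt,\qquad \hat\sigma^{2\beta/(\beta+1)}=\sum_j\hat p_jz_j^{\beta/(\beta+1)}.$$

Use $\hat n$ in place of $n$ everywhere. For a small $\kappa>0$, take

$$h_j=h(\hat\sigma)(z_j/\hat\sigma^2)^{1/(\beta+1)},\qquad r=(1+\kappa)r(\hat\sigma).\tag{4.1}$$

Finally, round $\log h_j$ and $\log r$ to the lattice $\kappa^2(\mathbb Z+\upsilon)$, where $\upsilon$ is an independent uniform variable on $[0,1]$. This is a version of Le Cam's discretization device.

**Theorem 4.1.** *In the settings of Theorem 3.1 and Theorem 3.2(2), the estimator (5.9) with these bandwidths satisfies (3.2) with $\sigma=g_*$, provided that $\kappa$ is small enough, the grid fine enough and $N$ large enough. These choices depend only on $\ell,\eta,\beta,g_{\min},g_{\max}$.*

Thus no knowledge of $g$, $F$, $G$ or $\varepsilon$ is required.

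## 5. Proofs

The letters $c,C$ denote positive constants independent of $\varepsilon$.

### 5.1. Localization in the white noise model

**Lemma 5.1.** *For every loss and every $\eta>0$ there exist:*

*(a) a prior on finitely many compactly supported functions with $[\phi]\le1$, whose Bayes risk is at least $R(\ell)-\eta$;*

*(b) orthonormal $e_1,\dots,e_d\in C_c^\infty$ and a rule $\Psi$ based on $(\int e_i\,d\mathcal Z)_{i\le d}$, whose risk is at most $R(\ell)+\eta$ whenever $[\phi]\le1$.*

*Proof.* Fix a smooth $\theta:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one near zero. Put $\theta_A=\theta(\cdot/A)$. We first claim that if $[\phi],[\phi_0]\le a\le2$ and $|\phi-\phi_0|\le\gamma A^\beta$ on $[-A,A]$, then

$$[\phi_0+\theta_A(\phi-\phi_0)]\le a+o(1)\quad\text{as }\gamma\to0,\tag{5.1}$$

uniformly in $\phi,\phi_0,A$.

By scaling, take $A=1$. By interpolation, the derivatives of $D=\phi-\phi_0$ up to order $k$ are uniformly small on $[-1,1]$. So the $k$th derivative of the function in (5.1) is $\theta\phi^{(k)}+(1-\theta)\phi_0^{(k)}$ plus terms of small $C^1$ norm. The increment of this expression between $v$ and $v'$ is at most

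$$a|v-v'|^{\beta-k}+|\theta(v)-\theta(v')|\,|D^{(k)}(v')|.$$

The last term vanishes unless one of the two points lies in $[-1,1]$, and we may call that point $v'$. This proves (5.1).

Let $R_c\le R(\ell)$ be the supremum of the Bayes risks of the priors in (a). Both assertions follow if we find a rule as in (b) with risk at most $R_c+\eta$.

We use the minimax theorem (Le Cam, 1986, Chapter 2). For a dominated experiment, a compact metric action space and a bounded loss continuous in the action, the minimax risk equals the supremum of the Bayes risks over finitely supported priors. Here the action space is $[-\infty,\infty]$; infinite actions have maximal loss and can be discarded. It therefore suffices to bound the Bayes risk of an arbitrary finite prior, using test functions that do not depend on the prior.

Fix a small $\kappa>0$. Using independent noise, split $\mathcal Z$ into two independent observations $\mathcal Z',\mathcal Z''$ of $\phi$, with noise variances $1/\kappa$ and $1/(1-\kappa)$.

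Take $\gamma$ small and then $A$ large. From finitely many smooth functionals of $\mathcal Z'$ we can find $\phi_0$ in the support of the prior such that, with probability at least $1-\kappa$,

$$|\phi-\phi_0|\le\gamma A^\beta\quad\text{on }[-A,A].$$

Indeed, after rescaling to $[-1,1]$, the noise level is $\kappa^{-1/2}A^{-\beta-1/2}$. Compute kernel estimates on a fine grid, with a narrow kernel that reproduces polynomials of degree $k$. Choose the member of the support closest to them, and use Lagrange interpolation between the grid points.

Redefine $\phi_0$ outside $[-A,A]$ by continuing $\phi_0^{(k)}$ as a constant on each side. Then $\phi_0(v)=o(|v|^\beta)$. Applying (5.1) twice, we see that for large $A'$ the compactly supported function

$$\psi=\frac{\theta_{A'}\phi_0+\theta_A(\phi-\phi_0)}{1+\kappa}$$

satisfies $[\psi]\le1$ on the above event. Also $\psi(0)=\phi(0)/(1+\kappa)$.

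Since $(1+\kappa)^2(1-\kappa)\ge1$, an observation of $\psi$ in unit white noise can be simulated from $\theta_A\,d\mathcal Z''$. Given $\mathcal Z'$ and the event, the law of $\psi$ is a prior as in (a). So $\psi(0)$ can be estimated with Bayes risk at most $R_c$.

The unknown part $\theta_A(\phi-\phi_0)$ lies in a precompact subset of $L^2$ that does not depend on the prior. Hence, up to $\kappa$ in total variation, the simulation needs only the projection of $\theta_A\,d\mathcal Z''$ on a fixed finite-dimensional subspace of $C_c^\infty$. The complement is filled with the known part of the signal and fresh noise. Multiplying the estimate by $1+\kappa$ gives a Bayes risk of at most

$$R_c+2\kappa\sup\ell+\sup_t|\ell((1+\kappa)t)-\ell(t)|.$$

This tends to $R_c$ as $\kappa\to0$. It remains to orthonormalize the test functions used. □

### 5.2. Averaging near the point $x$

Let $f$ be admissible. Put

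$$h=n^{-1/(2\beta+1)},\quad v_t=\frac{X_t-x}h,\quad\lambda=\log n,\quad\delta=\frac{\lambda^2h^2}T,\quad\omega=\lambda\sqrt\delta.$$

By (A₃), $\varepsilon+\Delta=O(\delta/\lambda^2)$ and $\omega=O(\lambda^2h^{\beta+3/2})$, while $T$ and $1/\delta$ are bounded by powers of $n$. Call a quantity *negligible* if it is $O(n^{-a})$ for every $a$.

By (A₁), $y^2$ and $e^{cy^2}$ are Lyapunov functions for $Y$. Hence $\sup_tEe^{cY_t^2}\le C$, and by Meyn and Tweedie (1993, Theorem 6.1),

$$\|P(Y_t\in\cdot\mid Y_0=y)-p\|_{TV}\le C(1+y^2)e^{-ct/\varepsilon}.\tag{5.2}$$

In particular, $E\int_0^T(1+|Y_t|)\mathbf 1\{|Y_t|>\lambda\}\,dt$ is negligible.

By this moment bound and the exponential martingale inequality, $\int\mathbf 1_U(X)\,dX$ oscillates by at most $\omega$ on every subinterval of $[0,T+2\delta]$ of length $2\delta$, except with negligible probability. Denote this event by $\Omega_0$. On it,

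$$|X_s-X_t|\le\omega\quad\text{whenever }|s-t|\le2\delta,\ |X_t-x|\le u_0/2.$$

**Lemma 5.2.** *For fixed $A$, $S_A:=\int_0^\tau\mathbf 1\{|v_t|\le A\}\,dt=O_P(nh)$. For every bounded Borel $e$ with compact support,*

$$\frac1{nh}\int_0^\tau e(v_t)g^2(X_t,Y_t)\,dt\to\bar g^2(x)\int e\quad\text{in probability.}$$

*Proof.* Let $e$ vanish outside $[-A,A]$, and put $H(v)=\int(|v-z|-|v|)e(z)\,dz$. Both $H$ and $H'$ are bounded, and $H'=0$ outside $[-A,A]$. The Itô–Tanaka formula for $hH(v_t)$ gives

$$\frac1h\int_0^\tau e(v_t)g^2\,dt=\Lambda_\tau\int e-\int_0^\tau H'(v_t)\,dX_t+O(h).$$

For any continuous local martingale $M$ starting at zero, $P(\sup_t(|M_t|-\langle M\rangle_t)>a)\le2e^{-2a}$. So the last integral is at most $C\lambda S_A+O_P(1)$ in absolute value.

Take $e=\mathbf 1_{[-A,A]}$. Since $\lambda h\to0$, (3.1) gives $S_A=O_P(nh)$. The second assertion now follows from the same identity. □

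We record a consequence. Suppose that, on $\Omega_0$, a process $\zeta_t$ vanishes when $|v_t|>A$, and that $\sup_t\|\zeta_t\|_{L^\nu}=O(h^a)$ for every $\nu<\infty$. Splitting at $|\zeta_t|=h^{a'}$ and using Markov's inequality, we get

$$\int_0^\tau|\zeta_t|\,dt=O_P(h^{a'}nh)\quad\text{for every }a'<a.\tag{5.3}$$

Call a process $\xi_t$ *local* if there is a measurable random field $\xi_t(u)$, $t\ge\delta$, with the following properties.

1. Both are bounded by $C\lambda$. The field vanishes for $|u-x|>Ah$, and on $\Omega_0$ the process vanishes for $|v_t|>A$.
2. The field $\xi_t(\cdot)$ is a function of $(Y_s,w_s-w_t)_{|s-t|\le\delta/2}$. Its mean $\bar\xi_t(u)$ for stationary $Y$ is $C\lambda/h$-Lipschitz in $u$ and $\Delta$-periodic in $t$ (constant in $t$ if $\Delta=0$).
3. For some $\iota>0$ and every $\nu<\infty$, $\sup_{\delta\le t\le T}\|\xi_t-\xi_t(X_{t-\delta})\|_{L^\nu}=O(h^{\beta+\iota})$.

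Let $\bar\xi(u)$ be the average of $\bar\xi_t(u)$ over a period.

**Lemma 5.3.** *Every local process satisfies*

$$\int_0^\tau\big(\xi_t-\bar\xi(X_{\underline t})\big)\,dt=o_P(h^\beta nh).\tag{5.4}$$

*Moreover, uniformly over $C/h$-Lipschitz functions $\psi$ supported in $[x-Ah,x+Ah]$,*

$$\int_0^\tau\psi(X_{\underline t})\,dt=n\int\psi(u)\,du+o_P(nh).\tag{5.5}$$

*Proof.* Time intervals of length $O(\delta)$ may be ignored. By (5.3), we may replace $\xi_t$ by $\xi_t(X_{t-\delta})$. Put

$$\zeta_t=\mathbf 1\{t-\delta\le\tau\}\,(\xi_t-\bar\xi_t)(X_{t-\delta}).$$

This variable is $\mathcal F_{t+\delta}$-measurable, where $\mathcal F$ is the filtration of $(w,W)$. By (5.2), $E|E(\zeta_t\mid\mathcal F_{t-\delta})|\le C\lambda e^{-c\lambda^2}$. Therefore

$$E\Big(\int_\delta^{T}\zeta_t\,dt\Big)^2\le C\lambda^2\big(\delta T+T^2e^{-c\lambda^2}\big)\to0,$$

whereas $h^\beta nh\to\infty$. Replacing $\bar\xi_t(X_{t-\delta})$ by $\bar\xi_t(X_{\underline t})$ costs $O(\lambda\omega/h)S_{A+1}=o_P(h^\beta nh)$. Integrating over each period gives (5.4).

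Now apply (5.4) to $e(v_t)g^2(X_t,Y_t)$, with $e$ Lipschitz, and compare with Lemma 5.2. This gives (5.5) for $\psi=e((\cdot-x)/h)$. Uniformity follows from the Arzelà–Ascoli theorem and the bound on $S_{A+1}$. □

We shall apply the lemma to functions of $V_t$. For $\Delta=0$, put $V_t(u)=g^2(x,Y_t)$. For $\Delta>0$, let $V_t(u)$ be (2.2) with each increment of $X$ replaced by the corresponding integral $\int g(u,Y_s)\,dw_s$.

On $\Omega_0\cap\{|v_t|\le A\}$, the difference $V_t-V_t(X_{t-\delta})$ is $O(h^{m+1})$ in the first case. In the second case it is $O(\omega)$ in every $L^\nu$, by the Burkholder–Davis–Gundy inequality.

Given $Y$, the discrete $V_t(u)$ has the law of $N^{-1}\sum_i\sigma_i^2(u)\zeta_i^2$. Here the $\zeta_i$ are independent standard normal variables, and the $\sigma_i^2(u)$ are time averages of $g^2(u,Y_s)$. So the conditional means of $\chi_j(V_t(u))$, and of products of these variables, have bounded $u$-derivatives up to order $m+1$.

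It follows that $e(v_{\underline t})\chi_j(V_t)a(X_t,Y_t)$ is local whenever $e$ is Lipschitz with compact support, $|a|\le C\lambda$, and $a$ is $C\lambda$-Lipschitz in $u\in U$. The same holds with $\chi_i\chi_j$ in place of $\chi_j$.

### 5.3. Upper bounds

For stationary $Y$, let $\rho_j(u,y)$ be the period average of $E[\chi_j(V_t(u))\mid Y_t=y]$. Thus $\rho_j\ge0$ and $\sum_j\rho_j=1$. Put

$$p_j=\int\rho_j(x,y)p(y)\,dy,\qquad q_j=\int\rho_j(x,y)g^2(x,y)p(y)\,dy.$$

**Proposition 5.1.** *Suppose that $\Delta=0$, or $J=1$, or (S) holds. Let deterministic $h_j\asymp h$ and $r\asymp h^\beta$ satisfy*

$$\limsup\frac Lr\sum_jp_jh_j^\beta<1,\qquad\limsup\frac1{nr^2}\sum_j\frac{q_j}{h_j}<1.\tag{5.6}$$

*Then, for every loss and every $\eta>0$, some estimator satisfies (3.2) with $r$ in place of $r(\sigma)$.*

*Proof.* **The signal.** Put $f_j(u)=\int\rho_j(u,y)f(u,y)p(y)\,dy$. We claim that for $|u-x|\le Ah$,

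$$f_j=f_j^\circ+o(r),\qquad [f_j^\circ]\le Lp_j,\qquad\sum_jf_j^\circ(x)=\bar f(x).\tag{5.7}$$

If $\rho_j$ does not depend on $u$, take $f_j^\circ=f_j$. Otherwise $\beta$ is not an integer. Taylor expansion then shows that

$$\int(\rho_j(u,y)-\rho_j(x,y))f(u,y)p(y)\,dy$$

is a polynomial of degree at most $k$ vanishing at $x$, up to an error $O(h^{k+1})=o(r)$. Let $f_j^\circ$ be the sum of this polynomial and $\int\rho_j(x,y)f(u,y)p(y)\,dy$. This proves (5.7).

Put $a_j(v)=f_j^\circ(x+h_jv)$ and $\phi=r^{-1}\sum_ja_j$. Then $r\phi(0)=\bar f(x)$, and (5.6) gives $[\phi]\le1$ for small $\varepsilon$. Outside an interval containing zero and the supports of our test functions, extend $\phi$ with constant $k$th derivative.

Truncating $f$ to $U\times[-\lambda,\lambda]$ has a negligible effect on $I_j(e)$ and $f_j$. Hence (5.4) gives, for $e\in C_c^\infty$,

$$I_j(e)=\mu_j(ea_j)+rM_j(e)+o_P(r),$$

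where

$$M_j(e)=\frac1{rnh_j}\int_0^\tau e\Big(\frac{X_{\underline t}-x}{h_j}\Big)\chi_j(V_t)\,g\,dw_t=O_P(1).$$

By (5.5), the matrix defining $\hat P_j$ converges to an invertible one. On compact sets, $a_j$ differs from its Taylor polynomial by $O(r)$ in both the supremum and the Lipschitz norm. It follows that $(a_j-\hat P_j)/r$ is $O_P(1)$ in these norms. The uniformity in (5.5) now yields

$$\mu_j(e(a_j-\hat P_j))=\int e(a_j-\hat P_j)+o_P(r).$$

Substituting in (2.4), we obtain

$$Z(e)=\int e\phi+M(e)+o_P(1),\qquad M=\sum_jM_j.\tag{5.8}$$

**The noise.** Write $M(e)=\int_0^\tau K_t(e)\,g\,dw_t$; the integrand $K_t(e)$ is observable. Take $e_1,\dots,e_d$ and $\Psi$ from Lemma 5.1(b).

By Lemma 5.3, the bracket matrix of $(M(e_i))_{i\le d}$ is a bounded deterministic matrix plus $o_P(1)$. Passing to subsequences, we may assume that it converges to a constant matrix $\Gamma$. Jensen's inequality for the weights $\chi_j(V_t)$ and Lemma 5.3 give

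$$\langle M(e)\rangle\le\frac{\|e\|_2^2}{nr^2}\sum_j\frac{q_j}{h_j}+o_P(1).$$

So $I-\Gamma$ is positive definite by (5.6). By the martingale central limit theorem, $(M(e_i))_{i\le d}$ converges in law to $N(0,\Gamma)$.

Let $\hat\Gamma_{il}=\int_0^\tau K_t(e_i)K_t(e_l)\,d[X]_t$, where for $\Delta>0$ the quadratic variation is replaced by the squared increments. This differs from the bracket by

$$2\int_0^\tau K_t(e_i)K_t(e_l)(X_t-X_{\underline t})\,dX_t.$$

The difference is $o_P(1)$, since on $\Omega_0$ the integrand is at most $C\omega(nh)^{-1}\mathbf 1\{|v_t|\le A\}$.

With an independent $\zeta\sim N(0,I)$, define

$$\tilde f=r\,\Psi\Big((Z(e_i))_{i\le d}+(I-\hat\Gamma)_+^{1/2}\zeta\Big).\tag{5.9}$$

Convolution with a nondegenerate normal law turns weak convergence into convergence in total variation. So the argument of $\Psi$, minus $(\int e_i\phi)_{i\le d}$, converges in total variation to $N(0,I)$. Lemma 5.1(b) completes the proof. □

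*Attainability in Theorems 3.1 and 3.2(2).* Use the partition of Section 4. Define $\sigma$ by
$$\sigma^{2\beta/(\beta+1)}=\sum_jp_jz_j^{\beta/(\beta+1)},$$
and take (4.1) with $\sigma$ in place of $\hat\sigma$ and the true $n$. The two expressions in (5.6) become

$$\frac1{1+\kappa}\qquad\text{and}\qquad\frac1{(1+\kappa)^2}\,\frac{\sum_jq_jz_j^{-1/(\beta+1)}}{\sum_jp_jz_j^{\beta/(\beta+1)}}.$$

For $\Delta=0$ we have $V_t(x)=g^2(x,Y_t)$. If $\Delta/\varepsilon\to0$, the ratio $V_t(x)/g^2(x,Y_t)$ converges in law to the mean of $N$ squared standard normal variables, independent of $Y_t$.

In both cases, a fine grid and a large $N$ bring the two sums arbitrarily close to $g_*^{2\beta/(\beta+1)}$ in the limit. Both upper limits in (5.6) are then at most $1/(1+\kappa)$. Also $r/r(g_*)$ can be made arbitrarily close to one. Since $\sup_t|\ell(at)-\ell(t)|\to0$ as $a\to1$, the level $g_*$ is attainable.

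*Attainability in Theorem 3.2(1).* Take $J=1$, $h_1=h(\bar g(x))$ and $r=(1+\kappa)r(\bar g(x))$, and let $\kappa$ be small.

*Proof of Theorem 3.2(3).* Take $N=1$. Consider the limiting stationary law of $(V_t(x),g^2(x,Y_t))$, with $t$ uniform over a period. Its covariance is an average of autocovariances of $g^2(x,Y)$. These are strictly positive, because a scalar ergodic diffusion has a self-adjoint semigroup and $g(x,\cdot)$ is not constant.

Hence some smooth $\chi_1:\mathbb R\to[0,1]$ with bounded derivatives makes $\chi_1(V_t(x))$ correlated with $g^2(x,Y_t)$. With $\chi_2=1-\chi_1$, the limits $z_j$ of $q_j/p_j$ are distinct. Define $\sigma$, $h_j$ and $r$ from these $z_j$ and the limiting $p_j$ as above. Then (5.6) holds for every $\kappa>0$. Strict concavity of $z^{\beta/(\beta+1)}$ gives $\sigma<\bar g(x)$. □

### 5.4. Proof of Theorem 4.1

Lemma 5.3 gives $\hat n/n\to1$ and $\hat p_j-p_j\to0$ in probability. So the logarithms of the quantities in (4.1) differ by $o_P(1)$ from those of their deterministic versions in Section 5.3. The lattice has a uniform shift, so the two sets of rounded values coincide with probability tending to one.

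Given $\upsilon$, the rounded deterministic values satisfy (5.6), because rounding changes the two expressions by factors $1+O(\kappa^2)$.

Using $\hat n$ in the normalization leaves $\hat P_j$ unchanged. It multiplies both $\hat\Gamma$ and $I_j(e)-\mu_j(e\hat P_j)=O_P(r)$ by $1+o_P(1)$. The proof of Proposition 5.1 therefore applies for each $\upsilon$. As the loss is bounded, we may integrate over $\upsilon$. □

### 5.5. Lower bound at the level $g_*$

It suffices to treat estimators that observe $(X,Y)$ continuously on $[0,\tau]$. Put $r=r(g_*)$, $h_*=h(g_*)$ and $s(y)=(g(x,y)/g_*)^{2/(\beta+1)}$. Then $\int s^\beta p\,dy=1$.

For each $\phi$ in the support of the prior of Lemma 5.1(a), set

$$f_\phi(u,y)=f_0(u,y)+r\,s(y)^\beta\,\phi\Big(\frac{u-x}{h_*s(y)}\Big).$$

This drift is Lipschitz, $[f_\phi(\cdot,y)]\le L$ on $U$, and $\bar f_\phi(x)=\bar f_0(x)+r\phi(0)$.

By Girsanov's theorem, its likelihood ratio with respect to $f_0$ is

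$$\mathcal L_\phi=\exp(N_\phi-\langle N_\phi\rangle/2),\qquad N_\phi=\int_0^\tau\frac{f_\phi-f_0}g\,dw.$$

Lemma 5.3 gives, under $f_0$,

$$\langle N_\phi,N_\psi\rangle=nr^2h_*\int\frac{s(y)^{2\beta+1}}{g^2(x,y)}\,p(y)\,dy\int\phi\psi+o_P(1)=\int\phi\psi+o_P(1).\tag{5.10}$$

Here we used $nr^2h_*=g_*^2$ and $s^{\beta+1}=g^2(x,\cdot)/g_*^2$.

So the vector $(\mathcal L_\phi)$ converges in law to the vector of likelihood ratios in the white noise model. The limits have mean one, so the laws under $f_\phi$ are contiguous to those under $f_0$. Hence (3.1) holds under $f_\phi$, which is therefore admissible.

If $\alpha_\phi$ are the prior weights, the Bayes risk equals

$$E_{f_0}\inf_a\sum_\phi\alpha_\phi\mathcal L_\phi\,\ell(a-\phi(0)).$$

The integrand is a nonnegative continuous function of $(\mathcal L_\phi)$. The lower limit of this risk is thus at least the white noise Bayes risk, and so at least $R(\ell)-\eta$. For each $\varepsilon$, choose the worst of the finitely many $f_\phi$. This proves that $g_*$ is unimprovable and completes Theorems 3.1 and 3.2(2). □

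### 5.6. Lower bound for sparse sampling

Let $\Delta/\varepsilon\to\infty$. Put $r=r(\bar g(x))$ and $\varphi(u)=\phi((u-x)/h(\bar g(x)))$, with $\phi$ as in Section 5.5. Consider the two drifts

$$f_\phi=f_0+r\varphi(u),\qquad f_\phi^\sharp=f_0+r\varphi(u)\frac{g^2(x,y)}{\bar g^2(x)}.$$

They have the same dynamic function. The first is admissible by contiguity, since Lemma 5.3 shows that its likelihood bracket converges to a constant. The second may violate the Hölder bound, but its likelihood brackets converge to $\int\phi\psi$, as in (5.10). So the family $f_\phi^\sharp$ has asymptotic Bayes risk at least $R(\ell)-\eta$.

It remains to show that the laws of the sampled $X$, together with $Y$, under these two drifts merge in total variation. We use a coupling by change of measure (cf. Wang, 2011).

Let $X$ have drift $f_\phi$. Put
$$a(y)=1-\frac{g^2(x,y)}{\bar g^2(x)},\qquad b_t=r\varphi(X_t)a(Y_t),$$
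so that $\int ap\,dy=0$. Fix $\kappa\in(0,1)$, and let $t_i=i\Delta$ and $t_i'=t_{i+1}-\kappa\Delta$. Define

$$dX'_t=\big(f_\phi^\sharp(X'_t,Y_t)+c_t\big)\,dt+g(X_t',Y_t)\,dw_t,\qquad X_0'=x_0,$$

where, with $D=X-X'$,

$$c_t=0\ \text{ on }[t_i,t_i'),\qquad c_t=b_t+\frac{D_t}{t_{i+1}-t}\ \text{ on }[t_i',t_{i+1}).$$

The coefficients are uniformly Lipschitz in $u$. Hence
$$dD_t=(b_t-c_t)\,dt+D_t(\vartheta_t\,dt+\vartheta'_t\,dw_t)$$
with bounded $\vartheta,\vartheta'$. Let $\mathcal E$ be the stochastic exponential of $\int\vartheta\,dt+\int\vartheta'\,dw$. If $D_{t_i}=0$, variation of constants gives

$$\frac{D_t}{t_{i+1}-t}=\frac1{\kappa\Delta}\int_{t_i}^{t_i'}\frac{\mathcal E_t}{\mathcal E_s}\,b_s\,ds,\qquad t_i'\le t<t_{i+1}.$$

Thus $D_{t_{i+1}}=0$. By induction, $X$ and $X'$ agree at all sampling times.

Within a sampling interval, $\mathcal E_t/\mathcal E_s=1+O(\sqrt\Delta)$ in every $L^\nu$. So on $[t_i',t_{i+1})$,

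$$\frac{c_t}r=\varphi(X_t)\Big(a(Y_t)+\frac{\bar a_i}\kappa\Big)+\zeta_t,\qquad\bar a_i=\frac1\Delta\int_{t_i}^{t_i'}a(Y_s)\,ds.$$

The remainder $\zeta_t$ is $O(h)$ in every $L^\nu$, and on $\Omega_0$ it vanishes for $|v_t|>A$, with $A$ large enough. By (5.3), $r^2\int_0^\tau\zeta_t^2\,dt=o_P(1)$.

For stationary $Y$, (5.2) gives $E\bar a_i^2=O(\varepsilon/\Delta)\to0$. The square of the main term, set to zero on $[t_i,t_i')$, is a local process. It is active for a fraction $\kappa$ of each period. Lemma 5.3 therefore gives

$$\int_0^\tau c_t^2\,dt\le C\kappa+o_P(1),$$

with $C$ independent of $\kappa$.

Switch the control off at $\tau$, or earlier if its energy reaches $2C\kappa$. With probability tending to one, the samples of $X$ and $X'$ still agree up to $\tau$, and then so do their stopping times. By Girsanov's theorem and Pinsker's inequality, the law of $(X',Y)$ is within $C'\sqrt\kappa$ in total variation of the law under $f_\phi^\sharp$. Letting $\kappa\to0$ shows that $\bar g(x)$ is unimprovable. This completes the proof of Theorem 3.2. □
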